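# EXPONENTIAL LOWER BOUNDS FOR DAMPED NEWTON ALGORITHMS WITH CONCAVE SMOOTHING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct strictly feasible skew-symmetric linear weighted complementarity problems (LWCP), with $n$ complementary pairs and data of polynomial length, on which damped smoothing Newton methods need at least $2^{n/2-5}$ iterations to reach residual $1/50$. For large $n$, the same problems defeat every concave smoothing function that approaches a multiple of the minimum function along the axes. The starting point may be anywhere in a bounded set on which the smoothing is strict, and the step size rule may be any rule that lets the residual grow by a factor of at most $2^{n/2}$. For the method of Tian, Yu, Zhang, and Ye, with weights and parameters in exponentially wide ranges, the bound extends to starting points of unlimited size outside an explicit exceptional set. Their method also takes exponential time in the input length on Fisher markets with two buyers and two goods, from the starting point that they use.

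**Keywords.** Iteration complexity; Lower bound; Smoothing Newton method; Weighted complementarity problem.

**2020 MSC.** 65K05, 90C33, 90C60.

## 1. INTRODUCTION

In [17], Tian, Yu, Zhang, and Ye gave a smoothing Newton method for Potra's LWCP [14], which asks for $(x,s,y)\in R^n\times R^n\times R^m$ with

$$x\ge 0,\quad s\ge 0,\quad xs=w,\quad Px+Qs+Ry=a. \tag{1.1}$$

Here $w\ge 0$ is the weight vector. An important skew-symmetric case is

$$x\ge 0,\quad s\ge 0,\quad xs=w,\quad Ax=b,\quad s=f+A^Ty. \tag{1.2}$$

It contains linear programming ($w=0$), weighted centering [2], and the Fisher market equilibrium problem [14].

Interior-point methods for these problems have polynomial iteration bounds [2, 14]. Smoothing Newton methods [15, 17, 19] are offered as an alternative because they can start anywhere and take few iterations in experiments. Their theory, however, is mostly asymptotic. The bounds of Burke and Xu [4] depend polynomially on condition numbers, which can be exponential in the input length. Recently, Dai et al. [6] obtained a polynomial bound for a specially designed path-following method. This does not say whether the usual line search methods are polynomial, or whether another smoothing function, line search, or starting point would make them so.

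On the negative side, Dussault, Frappier, and Gilbert [7] proved a lower bound linear in $n$ for a damped Newton-min method, and mesh-dependent growth of iteration counts is studied in [13]. We know of no published superpolynomial lower bound for smoothing Newton methods.

In this paper, we construct problems (1.2) in which $b$ and $f$ have entries $0,\pm1$, every row and column of $A$ has maximum norm one, and all singular values of $A$ lie in $[0.9,1.5]$. Our results are as follows.

1. Fix any concave smoothing function (Definition 2.1) and a compact set of initial values on which it is strictly below its limiting minimum function. For large $n$, every damped Newton run from such values whose residual stays below $2^{n/2}$ times the initial one needs $2^{n/2-5}$ iterations to reach residual $1/50$ (Theorem 3.6 and Corollary 3.7).
2. For the method of [17], the bound holds for all $\tau\in[0,1]$ and for all weights and parameters in exponentially wide ranges. The starting point may have any size, provided the diagonal entries in the initial Jacobian are not exponentially small (Theorem 4.1). This includes every start with $x^0=s^0$. For fixed $\tau<1$, it includes a Gaussian start of any variance with probability $1-2^{-\Omega(n)}$.
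3. On a Fisher market with two buyers, two goods, and integer data at most $4N^2$, the method of [17] needs $\sqrt N/70$ iterations from the data-dependent starting point used there (Theorem 4.4).

The main examples contain a deformed cube of the kind introduced by Klee and Minty [10] and used for parametric linear programming by Murty [12] and Goldfarb [8]. Megiddo and Shub [11] showed that interior trajectories can follow such a cube from special starting points. Counting the segments of a polygonal path in a tube is the method of [1], whose examples need exponentially long coefficients. Counting oscillations of an iterated tent map is also familiar; see [16]. The use of concavity to control the sign of the residual comes from [3]. Our new ingredient is a block of six variables which, together with concavity, forces all these runs through the cube, wherever they start.

Section 2 introduces the smoothing functions and the problems. Section 3 states the general algorithm and proves the lower bound. Section 4 treats the method of [17], and Section 5 discusses the scope of the results.

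We write $xs$ for the componentwise product, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm. An inequality between a vector and a scalar is understood componentwise.

## 2. THE SMOOTH REFORMULATION AND THE TEST PROBLEMS

In this section, we describe the admissible smoothing functions and construct the problems.

**Definition 2.1.** A continuous function $\phi:[0,\infty)\times R^2\to R$ is called a *concave smoothing function* if it is concave and there is a constant $\kappa\ge1$ such that, for all $\mu\ge0$ and $u,v\in R$,

$$\lim_{S\to\infty}\phi(\mu,u,S)=\kappa u,\qquad \lim_{S\to\infty}\phi(\mu,S,v)=\kappa v.$$

The condition $\kappa\ge1$ is a normalization. A concave function on $R$ with a finite limit at $+\infty$ is nondecreasing. Hence $\phi$ is nondecreasing in $u$ and in $v$, and

$$\phi(\mu,u,v)\le\kappa\min\{u,v\}. \tag{2.1}$$

The function of [17] is a weighted and smoothed form of the Kanzow–Kleinmichel function [9]. For $\tau\in[0,1]$ and $c\ge0$, it is

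$$\phi^c_\tau(\mu,u,v)=u+v-h,\qquad h=\sqrt{u^2+v^2-2\tau uv+2(1+\tau)c+2\mu^2}.$$

Put $\kappa=1+\tau$. Then $h=\|Z\|$ for the affine vector

$$Z=\Big(\sqrt{\kappa/2}\,(u-v),\ \sqrt{(1-\tau)/2}\,(u+v),\ \sqrt{2\kappa c},\ \sqrt2\,\mu\Big), \tag{2.2}$$

so $\phi^c_\tau$ is concave. With $D=(1-\tau^2)u^2+2\kappa c+2\mu^2$, we have $h^2=(v-\tau u)^2+D$. Therefore

$$\phi^c_\tau=\kappa u-g,\qquad g=h-(v-\tau u),\qquad g\,(h+v-\tau u)=D. \tag{2.3}$$

By (2.3) and symmetry, $\phi^c_\tau$ satisfies Definition 2.1. The cases $\tau=0$ and $\tau=1$ are the Fischer–Burmeister and Chen–Harker–Kanzow–Smale functions.

Other examples are $u+v-\|(u,v,\mu)\|_p$ for $p>1$ and the Chen–Mangasarian functions [5] with a density of mean zero. These include $-\mu\ln(e^{-u/\mu}+e^{-v/\mu})$, which is the function of [18] up to a factor.

Given concave smoothing functions $\phi_1,\dots,\phi_n$ and $z=(\mu,x,s,y)$, write $\phi_j(z)=\phi_j(\mu,x_j,s_j)$ and

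$$H(z)=\big(\mu,\ Ax-b,\ s-f-A^Ty,\ \phi_1(z),\dots,\phi_n(z)\big).$$

For $\phi_j=\phi_\tau^{w_j}$, the equation $H(z)=0$ is equivalent to (1.2).

**Definition 2.2.** Let $K\ge1$, $0<\eta\le1/8$, and $S>0$. A point $z^0$ is a *$(K,\eta,S)$-start* if $0\le\mu_0\le K$, $\|x^0\|_\infty\le K$, $\|s^0\|_\infty\le K$, and, for every $j$ and every $\beta\in[0,K]$,

$$\phi_j(\mu_0,x_j^0-\eta,S)>\phi_j(z^0),\qquad \phi_j(\mu_0,S,s_j^0-\eta)>\phi_j(z^0),$$

$$\phi_j(\beta,1/8,S)>0,\qquad \phi_j(\beta,S,1/8)>0.$$

The constants $\eta$ and $S$ can be chosen independently of the dimension.

**Lemma 2.3.** *Let $K\ge1$.*

*(i) Let all $\phi_j$ equal one concave smoothing function $\phi$. Let $C\subset[0,K]\times[-K,K]^2$ be a compact set on which (2.1) is strict. Then there are $\eta$ and $S$, depending only on $\phi$, $C$, and $K$, such that every $z^0$ with $(\mu_0,x_j^0,s_j^0)\in C$ for all $j$ is a $(K,\eta,S)$-start.*

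*(ii) Let $\phi_j=\phi^{w_j}_\tau$. Suppose that $\mu_0,w_j,|x_j^0|,|s_j^0|\in[0,K]$ and $w_j+\mu_0^2\ge1/K$ for all $j$. Then $z^0$ is a $(K,\eta,S)$-start with $\eta=1/(16K^2)$ and $S=100K^4$.*

*Proof.* (i) Choose $\eta\in(0,1/8]$ such that $\phi\le\kappa(\min\{u,v\}-2\eta)$ on $C$. By Dini's theorem, as $S\to\infty$ we have $\phi(\mu,u-\eta,S)\to\kappa(u-\eta)$ uniformly on $C$, and $\phi(\beta,1/8,S)\to\kappa/8$ uniformly on $[0,K]$. The same holds with the last two arguments exchanged. So every sufficiently large $S$ works.

(ii) At $(\mu_0,x_j^0,s_j^0)$ we have $D\ge2/K$ and $h\le4K$. Thus (2.3) gives $g\ge D/(2h)\ge1/(4K^2)$.

At a point $(\mu,u,S)$ with $0\le\mu\le K$ and $|u|\le2K$, we have $D\le10K^2$ and $h+S-\tau u\ge S$. Thus $g\le1/(10K^2)$ there. Consequently,

$$\phi_j(\mu_0,x_j^0-\eta,S)-\phi_j(z^0)\ge\frac1{K^2}\Big(\frac14-\frac18-\frac1{10}\Big)>0,\qquad \phi_j(\beta,1/8,S)\ge\frac18-\frac1{10}>0.$$

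The other two inequalities follow by symmetry. □

We now define the problem $\mathcal P(\ell,\varepsilon)$ for an integer $\ell\ge2$ and $0<\varepsilon\le1/160$. Let $n=2\ell+6$ and $m=\ell+4$. The components of $x$ are $x_1,\dots,x_6$ and $x_i^+,x_i^-$ for $1\le i\le\ell$, and $s$ is indexed in the same way. Put $\pi_i=x_i^+-x_i^-$ and $\pi_{\ell+1}=0$. The system $Ax=b$ is

$$\begin{aligned}
&x_1-\varepsilon^{\ell+2}x_3-\sum_{i=1}^{\ell}\varepsilon^{i+1}\pi_i=-1,\\
&x_2+\varepsilon^{\ell+1}(x_3-x_5)+2\varepsilon\pi_1=1,\\
&x_3-x_4=0,\qquad x_5-x_6=0,\\
&x_i^++x_i^-+2\varepsilon\pi_{i+1}=1\qquad(1\le i\le\ell).
\end{aligned}\tag{2.4}$$

Let $f_4=f_6=1$, and let the other components of $f$ be zero. Write $y=(y_1,\dots,y_4,\xi_1,\dots,\xi_\ell)$ in the order of these rows, and put $\xi_0=y_2$. Then $s=f+A^Ty$ reads

$$\begin{aligned}
&s_1=y_1,\qquad s_2=y_2,\\
&s_3=y_3-\varepsilon^{\ell+2}y_1+\varepsilon^{\ell+1}y_2,\qquad s_4=1-y_3,\\
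&s_5=y_4-\varepsilon^{\ell+1}y_2,\qquad s_6=1-y_4,\\
&s_i^\pm=\xi_i\pm(2\varepsilon\xi_{i-1}-\varepsilon^{i+1}y_1)\qquad(1\le i\le\ell).
\end{aligned}\tag{2.5}$$

**Lemma 2.4.** *The singular values of $A$ lie in $[0.9,1.5]$. The problem $\mathcal P(\ell,\varepsilon)$ is strictly feasible and is solvable for every $w\ge0$.*

*Proof.* For $\varepsilon=0$, the rows of $A$ are orthogonal and have norm $1$ or $\sqrt2$. The remaining part of $A$ has absolute row sums at most $6\varepsilon$ and absolute column sums at most $3\varepsilon$. Its spectral norm is therefore at most $5\varepsilon$, which proves the first claim.

A positive solution of (2.4) is $x_1=x_2=1$, $x_3=\dots=x_6=2\varepsilon^{-\ell-2}$, $x_i^\pm=1/2$. The choice $y_1=y_2=\xi_i=1$, $y_3=y_4=1/2$ in (2.5) gives a vector $s'>0$. On $\{x\ge0:Ax=b\}$, the function $f^Tx$ differs from $s'^Tx$ by a constant. Hence $f^Tx-\sum_{w_j>0}w_j\ln x_j$ attains its minimum on this set, and its optimality conditions are (1.2). □

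## 3. ALGORITHM AND COMPLEXITY ANALYSIS

In this section, we prove the lower bound for the following scheme. It leaves both the step size and the target for the smoothing parameter free.

**Algorithm 3.1** (A general damped smoothing Newton method).

*Step 0.* Choose $K\ge1$ and $z^0$ with $\mu_0\ge0$. Set $k:=0$.

*Step 1.* Choose any $\beta_k\in[0,K]$, and find $d_k$ with

$$H(z^k)+H'(z^k)d_k=(\beta_k,0,\dots,0). \tag{3.1}$$

If $\phi_j$ is not differentiable at $z^k$, any supergradient may replace its gradient.

*Step 2.* Choose any $\alpha_k\in[0,1]$. Set $z^{k+1}=z^k+\alpha_kd_k$ and $k:=k+1$, and return to Step 1.

This is the form of the methods in [15, 17]. Taking $\mu_0=\beta_k=0$ gives damped semismooth Newton methods. Our statements concern all iterates that a run produces, so we need no assumption on the solvability of (3.1).

**Assumption 3.2.** Algorithm 3.1 is applied to $\mathcal P(\ell,\varepsilon)$ with concave smoothing functions, from a $(K,\eta,S)$-start. There is $B\ge0$ such that $x^k,s^k\ge-B$ for all $k$, and

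$$\varepsilon\le\frac{\eta}{20\rho},\qquad\text{where }\rho=K+B+S.$$

By (2.1), the condition $x^k,s^k\ge-B$ holds whenever $\|H(z^k)\|\le B$. Note that $\rho\ge1$ and $\rho\varepsilon\le1/160$.

Join consecutive iterates by line segments. To the point $z=z^k+\alpha d_k$ of this path, where $0\le\alpha\le\alpha_k$, attach

$$t=(1-\alpha)\prod_{i<k}(1-\alpha_i),\qquad \lambda=1-t,\qquad \tilde z=z-tz^0.$$

These quantities are continuous along the path and affine on each segment. At the start, $\tilde z=0$.

**Lemma 3.3.** *Let Assumption 3.2 hold. At every point of the path and for every $j$:*

*(i) the residuals $Ax-b$ and $s-f-A^Ty$ are $t$ times their initial values, and $\phi_j(z)\le t\phi_j(z^0)$;*

*(ii) $\tilde x_j\ge-\rho$ and $\tilde s_j\ge-\rho$;*

*(iii) if one of $\tilde x_j,\tilde s_j$ is at least $\lambda/4-\eta$, then the other is at most $\rho$.*

*Proof.* By (3.1), a step of length $\alpha$ multiplies the linear residuals by $1-\alpha$. By (3.1) and concavity, $\phi_j(z^k+\alpha d_k)\le(1-\alpha)\phi_j(z^k)$. Induction gives (i).

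The inequalities $x,s\ge-B$ hold on each segment by convexity. This gives (ii).

For (iii), a step of length $\alpha$ replaces $\mu_k$ by $(1-\alpha)\mu_k+\alpha\beta_k$. By induction, $\mu=t\mu_0+\lambda\beta$ for some $\beta\in[0,K]$. Suppose that $\tilde x_j\ge\lambda/4-\eta$ and $\tilde s_j>\rho$. Since $\eta\le1/8$, we get

$$x_j\ge t(x_j^0-\eta)+\lambda/8,\qquad s_j\ge S.$$

Monotonicity, concavity, and Definition 2.2 now give

$$\phi_j(z)\ge t\,\phi_j(\mu_0,x_j^0-\eta,S)+\lambda\,\phi_j(\beta,1/8,S)>t\phi_j(z^0).$$

This contradicts (i). The other case is symmetric. □

By Lemma 3.3(i), $A\tilde x=\lambda b$ and $\tilde s=\lambda f+A^T\tilde y$. Thus $\tilde z$ satisfies (2.4) and (2.5) with each constant term multiplied by $\lambda$. Define

$$p=\varepsilon^{\ell+2}\tilde s_1,\qquad q=\varepsilon^{\ell+1}\tilde s_2,\qquad r_i=\varepsilon^{\ell+1-i}\tilde\xi_i\quad(0\le i\le\ell).$$

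Then $r_0=q$, and (2.5) yields

$$\tilde s_3+\tilde s_4=\lambda+q-p,\qquad \tilde s_5+\tilde s_6=\lambda-q, \tag{3.2}$$

$$\varepsilon^{\ell+1-i}\tilde s_i^\pm=r_i\pm(2r_{i-1}-p). \tag{3.3}$$

Let $T(\theta)=|2\theta-1|$, and let $T^i$ be its $i$-th iterate. We first show that $r_\ell/p$ follows the rapidly oscillating function $T^\ell(q/p)$. We then show that $q/p$ must travel from almost $0$ to beyond $1/4$.

**Lemma 3.4.** *Let Assumption 3.2 hold. At every point of the path, $|\tilde\pi_i|\le4\rho$ for all $i$. If $p>0$, then*

$$|r_\ell-p\,T^\ell(q/p)|\le\eta/10.$$

*Proof.* By Lemma 3.3(ii) and (2.4),

$$|\tilde\pi_i|\le\tilde x_i^++\tilde x_i^-+2\rho\le3\rho+2\varepsilon|\tilde\pi_{i+1}|.$$

Backward induction from $\tilde\pi_{\ell+1}=0$ gives $|\tilde\pi_i|\le4\rho$.

It follows that $\tilde x_i^++\tilde x_i^-\ge\lambda-8\rho\varepsilon$. So one of $\tilde x_i^\pm$ is at least $\lambda/4-\eta$. By Lemma 3.3(ii) and (iii), $|\min\{\tilde s_i^+,\tilde s_i^-\}|\le\rho$. In view of (3.3), this means that

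$$\big|\,r_i-|2r_{i-1}-p|\,\big|\le\rho\varepsilon^{\ell+1-i}.$$

For $p>0$, put $e_i=|r_i-pT^i(q/p)|$. Then $e_0=0$ and $e_i\le2e_{i-1}+\rho\varepsilon^{\ell+1-i}$. Hence

$$e_\ell\le\rho\varepsilon\sum_{i\ge0}(2\varepsilon)^i\le2\rho\varepsilon\le\eta/10.\qquad\square$$

**Lemma 3.5.** *Let Assumption 3.2 hold.*

*(i) At every point of the path with $p=\eta$, we have $|q/p|\le\varepsilon^\ell/20$.*

*(ii) At every iterate with $\|H(z^k)\|_\infty\le1/50$, we have $p>\eta$ and $q/p>1/4$.*

*Proof.* (i) Lemma 3.3(ii) gives $q\ge-\rho\varepsilon^{\ell+1}\ge-\eta$. By (3.2), $\tilde s_3+\tilde s_4\ge\lambda-2\eta$, so one of $\tilde s_3,\tilde s_4$ is at least $\lambda/4-\eta$. Since $\tilde x_3=\tilde x_4$, Lemma 3.3(iii) gives $\tilde x_3\le\rho$. Also $\tilde x_5\ge-\rho$. The second row of (2.4) then gives

$$\tilde x_2\ge\lambda-2\rho\varepsilon^{\ell+1}-8\rho\varepsilon\ge\lambda-\eta.$$

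Applying Lemma 3.3(iii) again, we obtain $\tilde s_2\le\rho$. Thus $|q|\le\rho\varepsilon^{\ell+1}\le\eta\varepsilon^\ell/20$.

(ii) We omit the index $k$. By (2.1), $x,s\ge-0.02$. Write the first row of (2.4) as $x_1-G(x)=-1$, where $G$ is linear. Then $|G(x^0)|\le5\rho\varepsilon^2\le0.01$. Let $\kappa$ be the constant of $\phi_1$. Lemma 3.3(i) and (2.1) give

$$t\big(x_1^0-G(x^0)+1\big)\le0.02,\qquad tx_1^0\ge\frac{t\phi_1(z^0)}{\kappa}\ge\frac{\phi_1(z)}{\kappa}\ge-0.02.$$

Therefore $0.99\,t\le0.04$, and so $\lambda\ge0.95$.

Next, $G(x)\ge x_1+1-0.02\ge0.96$, whence $G(\tilde x)\ge0.95$. By Lemma 3.4, $|\sum_i\varepsilon^{i+1}\tilde\pi_i|\le8\rho\varepsilon^2\le0.01$. Thus $\varepsilon^{\ell+2}\tilde x_3\ge0.9$. The second row of (2.4) gives

$$\varepsilon^{\ell+1}(\tilde x_3-\tilde x_5)\le1+\rho+8\rho\varepsilon\le3\rho,$$

so $\varepsilon^{\ell+2}\tilde x_5\ge0.8$. Hence $\tilde x_3=\tilde x_4$ and $\tilde x_5=\tilde x_6$ all exceed $\rho$. By Lemma 3.3(iii), $\tilde s_3,\dots,\tilde s_6$ are all less than $\lambda/4$. Now (3.2) yields

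$$q>\lambda/2>0.47,\qquad p>q+\lambda/2>\eta.$$

Finally, the linear form $s_3+s_4+\varepsilon^{\ell+2}s_1-\varepsilon^{\ell+1}s_2$ equals $1$ whenever (2.5) holds exactly. At the present iterate it is therefore at most $1.05$. Since $s_3+s_4\ge-0.04$ and $\|s-\tilde s\|_\infty\le\rho$, we get

$$p-q\le1.09+2\rho\varepsilon\le1.11.$$

Consequently, $q/p\ge q/(q+1.11)\ge0.47/1.58>1/4$. □

**Theorem 3.6.** *Let Assumption 3.2 hold. Then $\|H(z^k)\|_\infty>1/50$ for every $k<2^{\ell-2}=2^{n/2-5}$.*

*Proof.* Suppose that $\|H(z^k)\|_\infty\le1/50$, and consider the path from $z^0$ to $z^k$. It begins with $p=0$ and ends with $p>\eta$. Let $\zeta_0$ be its last point with $p=\eta$. From $\zeta_0$ onward we have $p\ge\eta$, so $q/p$ is continuous.

By Lemma 3.5, $q/p$ is less than $2^{-\ell}$ at $\zeta_0$ and greater than $1/4$ at $z^k$. For $1\le j\le2^{\ell-2}$, let $\zeta_j$ be the first point after $\zeta_0$ at which $q/p=j2^{-\ell}$. These points occur in the order of their indices.

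For $0\le j\le2^\ell$, the value $T^\ell(j2^{-\ell})$ is $1$ if $j$ is even and $0$ if $j$ is odd. This follows by induction on $\ell$ from $T(j2^{-\ell})=|j-2^{\ell-1}|\,2^{-(\ell-1)}$. Moreover, $T^\ell$ is $2^\ell$-Lipschitz, so $T^\ell(q/p)\ge0.9$ at $\zeta_0$. By Lemma 3.4 and $p\ge\eta$, the function

$$r_\ell-p/2$$

is positive at $\zeta_j$ for even $j$ and negative for odd $j$, where $0\le j\le2^{\ell-2}$.

This function is continuous along the path and affine on each of its $k$ segments. It can therefore change sign at most $k$ times. Hence $k\ge2^{\ell-2}$. □

Taking $\varepsilon=2^{-n}$ gives one sequence of problems that works for all the functions. Its coefficients have $O(n^2)$ bits.

**Corollary 3.7.** *Let $\phi$, $C$, and $K$ be as in Lemma 2.3(i). For all sufficiently large $n=2\ell+6$, consider any run of Algorithm 3.1 on $\mathcal P(\ell,2^{-n})$ with $\phi_j=\phi$ such that*

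$$(\mu_0,x_j^0,s_j^0)\in C\ \text{ for all }j,\qquad \|y^0\|_\infty\le K,\qquad \|H(z^k)\|\le2^{n/2}\|H(z^0)\|\ \text{ for all }k.$$

*Then $\|H(z^k)\|>1/50$ for all $k<2^{n/2-5}$.*

*Proof.* Lemma 2.3(i) supplies $\eta$ and $S$ independent of $n$. By Lemma 2.4, $\|H(z^0)\|=O(\sqrt n)$ uniformly over these starts, so we can take $B=O(\sqrt n\,2^{n/2})$. Then $2^{-n}\le\eta/(20\rho)$ for large $n$, and Theorem 3.6 applies. □

The corollary covers Armijo, exact, and the usual nonmonotone line searches. It even covers step sizes chosen with knowledge of the solution, as long as they respect the bound on the residual.

## 4. APPLICATIONS

In this section, we consider the method of [17]. It is Algorithm 3.1 with $\phi_j=\phi_\tau^{w_j}$, $\mu_0>0$, and parameters $\gamma,\delta\in(0,1)$ and $\sigma\in(0,1/2)$. It takes $\beta_k=\sigma_k\mu_k$, where $\sigma_k=\min\{\sigma,\mu_k\}$. Its step size $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

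$$\|H(z^k+\alpha d_k)\|^2\le[1-\gamma(1-2\sigma_k)\alpha]\,\|H(z^k)\|^2. \tag{4.1}$$

In particular, $\mu_k$ and $\|H(z^k)\|$ are nonincreasing.

### 4.1. Starting points of unlimited size

Infeasible interior-point methods obtain polynomial bounds by starting with $x^0=s^0$ very large. The next theorem shows that this choice does not help here.

**Theorem 4.1.** *Let $n=2\ell+6$, $K\ge\max\{n,20\}$, and $0<\varepsilon\le K^{-112}$. Apply the method of [17] to $\mathcal P(\ell,\varepsilon)$ with*

$$w\in[0,K]^n,\quad \tau\in[0,1],\quad \sigma\ge1/K,\quad \gamma\le1-1/K,\quad 1/K\le\mu_0\le K.$$

*Let $(x^0,s^0,y^0)$ be any point such that*

$$\partial_u\phi_j(z^0)\ge K^{-5}\quad\text{and}\quad\partial_v\phi_j(z^0)\ge K^{-5}\quad\text{for all }j. \tag{4.2}$$

*Then $\|H(z^k)\|>1/50$ for all $k<2^{n/2-5}$.*

*Proof.* We show that either $z^0$ or $z^1$ is a bounded start.

Let $\hat z=z^0+d_0$. Denote the two derivatives in (4.2) by $a_j$ and $a_j'$; they lie in $[K^{-5},2]$. Direct differentiation gives

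$$u\,\partial_u\phi_\tau^c+v\,\partial_v\phi_\tau^c+\mu\,\partial_\mu\phi_\tau^c=\phi_\tau^c+2\kappa c/h.$$

Hence (3.1) implies

$$a_j\hat x_j+a_j'\hat s_j=(2\kappa w_j+2\mu_0\beta_0)/h_j\in[0,3K],$$

where $h_j$ is the value of $h$ for the $j$-th pair at $z^0$.

The vector $\bar x$ with $\bar x_1=-1$, $\bar x_2=1$, $\bar x_3=\dots=\bar x_6=0$, and $\bar x_i^\pm=1/2$ solves (2.4). Put $X=\hat x-\bar x$ and $Y=\hat s-f$. Then $AX=0$ and $Y=A^T\hat y$, so $X^TY=0$. Also $|a_jX_j+a_j'Y_j|\le7K$. It follows that

$$\frac{\|X\|^2+\|Y\|^2}{2K^5}\le\sum_j\Big(\frac{a_j}{a_j'}X_j^2+\frac{a_j'}{a_j}Y_j^2\Big)=\sum_j\frac{(a_jX_j+a_j'Y_j)^2}{a_ja_j'}\le49K^{13}.$$

Thus $\|\hat x\|_\infty,\|\hat s\|_\infty\le K^{10}$. This gives $|\phi_j(\hat z)|\le6K^{10}$ and $\|H(\hat z)\|^2\le49K^{21}$.

*Case 1: $\alpha_0=1$.* Then $z^1=\hat z$ and $\mu_1\ge K^{-2}$. Put $k_0=1$.

*Case 2: $\alpha_0<1$.* Since (4.1) fails for $\alpha=1$, we have $\|H(z^0)\|^2\le K\|H(\hat z)\|^2$, so $\|H(z^0)\|\le K^{12}$. Let $u\le v$ be the two numbers $x_j^0,s_j^0$. By (2.1), $u\ge-K^{12}$. If $u>0$, then

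$$K^{12}\ge\phi_j(\mu_0,u,u)\ge(2-\sqrt2)u-2K.$$

In either case, $|u|\le2K^{12}$. If $v>0$, concavity and (4.2) give

$$K^{-5}v\le\phi_j(\mu_0,u,v)-\phi_j(\mu_0,u,0)\le K^{12}+2|u|+2K\le6K^{12}.$$

Therefore $\|x^0\|_\infty,\|s^0\|_\infty\le K^{18}$. Put $k_0=0$.

In both cases, Lemma 2.3(ii) shows that $z^{k_0}$ is a $(K^{18},\eta,S)$-start with $\eta=1/(16K^{36})$ and $S=100K^{72}$. From $z^{k_0}$ onward the residual is at most $B=K^{12}$. So $\rho\le102K^{72}$, and

$$\frac{\eta}{20\rho}\ge\frac1{32640\,K^{108}}\ge K^{-112}\ge\varepsilon.$$

Theorem 3.6 applies to the run that begins at $z^{k_0}$. Since $\|H(z^0)\|\ge\|H(z^1)\|$, the conclusion also holds for $k=0$. □

With $K=2^n$ and $\varepsilon=K^{-112}$, the coefficients still have $O(n^2)$ bits. The choice $w=0$ gives a linear program. Condition (4.2) excludes few starting points, as we now show.

**Corollary 4.2.** *Let $K$, $w$, and $\mu_0$ be as in Theorem 4.1. Then (4.2) holds for every $y^0$ in each of the following cases.*

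*(i) $\|x^0\|_\infty\le K$ and $\|s^0\|_\infty\le K$.*

*(ii) $x^0=s^0$.*

*(iii) With probability at least $1-4n/\sqrt{(1-\tau^2)K^5}$, if $\tau<1$ and the components of $x^0$ and $s^0$ are independent centered Gaussian variables with any common variance.*

*Proof.* By (2.3), $\partial_v\phi_\tau^c=g/h\ge D/(2h^2)$, and a symmetric bound holds for $\partial_u\phi_\tau^c$.

In case (i), $D\ge2K^{-2}$ and $h^2\le10K^2$. So both derivatives are at least $1/(10K^4)\ge K^{-5}$.

In case (ii), both derivatives equal $1-(1-\tau)u/h\ge1-1/\sqrt2$.

In case (iii), we use $h^2\le2(u^2+v^2)+2\kappa c+2\mu^2$. Both derivatives are then at least $\frac14(1-\tau^2)\min\{\cos^2\theta,\sin^2\theta\}$, where the polar angle $\theta$ of $(u,v)$ is uniformly distributed. The probability that $\min\{|\cos\theta|,|\sin\theta|\}<\nu$ is at most $2\nu$. Take $\nu=2/\sqrt{(1-\tau^2)K^5}$ and sum over the $n$ pairs. □

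### 4.2. The Fisher market equilibrium problem

For Fisher markets, [17, Example 4.4] uses a starting point computed from the data, and about four to six iterations are reported. A separate and simpler argument shows that the worst case from this point is exponential in the input length.

**Example 4.3.** Let $N\ge100$ be an integer. There are two buyers and two goods, each with unit supply. The budgets are $w_1=4N^2$ and $w_2=3N^2$. The utilities are $U_{11}=2$, $U_{22}=2N$, and $U_{12}=U_{21}=0$. In the formulation of [14], the linear equations are

$$u_i=\sum_jU_{ij}x_{ij},\qquad \sum_ix_{ij}=1,\qquad v_i=q_i,\qquad s_{ij}=p_j-q_iU_{ij}.$$

The pair $(u_i,v_i)$ has weight $w_i$, and each pair $(x_{ij},s_{ij})$ has weight zero. The starting point of [17] is

$$x_{ij}^0=\tfrac12,\qquad u^0=(1,N),\qquad v^0=q^0=(3N^2,3N),\qquad p_j^0=12N^2,$$

with $s_{ij}^0=p_j^0-q_i^0U_{ij}\ge6N^2$. It satisfies all the linear equations.

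**Theorem 4.4.** *Apply the method of [17] to Example 4.3 from this starting point, with $\mu_0\le1$ and any $\tau,\gamma,\delta,\sigma$. Then $\|H(z^k)\|>1/10$ for all $k\le\sqrt N/70$.*

*Proof.* For $u,v>0$, we have $\phi_\tau^c=(2\kappa(uv-c)-2\mu^2)/(u+v+h)$. Together with (2.1), this shows that the initial residual is at most $2$ in absolute value for $(u_1,v_1)$, and at most $1$ for the other five pairs. Thus $\|H(z^k)\|\le4$ for all $k$. The linear equations hold at every iterate.

Put $\omega=\phi_\tau^c/\kappa$. Squaring $h=u+v-\kappa\omega$ gives

$$(u-\omega)(v-\omega)=c+\mu^2/\kappa+(1-\tau)\omega^2/2\in[c,c+9] \tag{4.3}$$

for each pair at each iterate. Both factors are nonnegative by (2.1).

Now consider $(u,v)=(u_2,v_2)$, and put $E=u-v$. Initially $E=-2N$. By (4.3),

$$h=(u-\omega)+(v-\omega)+(1-\tau)\omega\le|E|+2\sqrt{3N^2+9}+4\le|E|+4N.$$

Let primes denote values at the next iterate, and let $Z$ be as in (2.2). By (3.1),

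$$h'-Z^TZ'/h=(1-\alpha_k)\phi-\phi'\le8.$$

Apply Lagrange's identity and keep only the term formed from the first and third components. This gives

$$3N^2(E'-E)^2\le h^2h'^2-(Z^TZ')^2\le16h^2h'.$$

If $|E|\le3N$, then $h\le7N$ and $h'\le7N+|E'-E|$. Hence $(E'-E)^2\le262(7N+|E'-E|)$, and so

$$|E'-E|\le262+43\sqrt N\le70\sqrt N.$$

By induction, $E\in[-3N,-N]$ for all $k\le\sqrt N/70$.

At such an iterate, (4.3) gives $u_2\le1.4N$ and $v_2\ge N$. Therefore

$$x_{12}=1-\frac{u_2}{2N}\ge0.3,\qquad s_{12}=s_{22}+2Nv_2\ge2N^2-4.$$

If the pair $(x_{12},s_{12})$ had $\omega\le0.1$, the left side of (4.3) would be at least $0.2(2N^2-5)>9$. This is impossible because its weight is zero. Hence its residual exceeds $1/10$. □

## 5. CONCLUSIONS

We proved that damped Newton methods based on concave smoothing functions can take exponentially many iterations, even for linear programming and weighted centering at a fixed tolerance. Under the hypotheses of Corollary 3.7, changing the function, the smoothing targets, the line search, or the bounded starting point does not remove this behavior. For the method of [17], large or random starting points do not remove it either, under the hypotheses of Theorem 4.1.

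These are worst-case results, and they do not conflict with asymptotic convergence theorems. Although $A$ is equilibrated and well conditioned, the solutions of $\mathcal P(\ell,\varepsilon)$ have exponentially large components, and Example 4.3 relies on unequal units. The proofs do not cover nonconcave functions, such as penalized or regularized ones, or Levenberg–Marquardt directions. They also do not cover rules that allow unrestricted growth of the residual, or scalings and initial smoothing parameters adapted to the size of the solution. A polynomial smoothing method must therefore leave the class studied here, for instance in one of these ways.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2 (2018) 140–178.

[2] K. M. Anstreicher, Interior-point algorithms for a generalization of linear programming and weighted centring, Optim. Methods Softw. 27 (2012) 605–612.

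[3] J. Burke, S. Xu, A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem, Math. Program. 87 (2000) 113–130.

[4] J. Burke, S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, J. Optim. Theory Appl. 112 (2002) 53–76.

[5] C. Chen, O. L. Mangasarian, A class of smoothing functions for nonlinear and mixed complementarity problems, Comput. Optim. Appl. 5 (1996) 97–138.

[6] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).

[7] J.-P. Dussault, M. Frappier, J. Ch. Gilbert, A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem, EURO J. Comput. Optim. 7 (2019) 359–380.

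[8] D. Goldfarb, On the complexity of the simplex method, in: Advances in Optimization and Numerical Analysis, Kluwer, 1994, pp. 25–38.

[9] C. Kanzow, H. Kleinmichel, A new class of semismooth Newton-type methods for nonlinear complementarity problems, Comput. Optim. Appl. 11 (1998) 227–251.

[10] V. Klee, G. J. Minty, How good is the simplex algorithm?, in: Inequalities III, Academic Press, 1972, pp. 159–175.

[11] N. Megiddo, M. Shub, Boundary behavior of interior point algorithms in linear programming, Math. Oper. Res. 14 (1989) 97–146.

[12] K. G. Murty, Computational complexity of parametric linear programming, Math. Program. 19 (1980) 213–219.

[13] I. P. A. Papadopoulos, M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622 (2026).

[14] F. A. Potra, Weighted complementarity problems—a new paradigm for computing equilibria, SIAM J. Optim. 22 (2012) 1634–1654.

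[15] L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000) 1–35.

[16] M. Telgarsky, Benefits of depth in neural networks, Proc. Mach. Learn. Res. 49 (2016) 1517–1539.

[17] P. Tian, Z. Yu, M. Zhang, W. Ye, A smoothing Newton algorithm for linear weighted complementarity problems, J. Nonlinear Funct. Anal. 2024 (2024) 23.

[18] Z. S. Yu, Y. Qin, A cosh-based smoothing Newton method for P0 nonlinear complementarity problem, Nonlinear Anal. Real World Appl. 12 (2011) 875–884.

[19] J. Zhang, A smoothing Newton algorithm for weighted linear complementarity problem, Optim. Lett. 10 (2016) 499–509.
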